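\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\mf}{maxflow}
\DeclareMathOperator{\In}{I}
\DeclareMathOperator{\Out}{O}

\begin{document}
\title{Topology-Independent Alphabets for Coherent Error Correction in Acyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The refined Singleton bound allows a one-dimensional network code to have, at each sink, a minimum distance equal to the maximum flow to that sink. The known constructions need an alphabet that grows with the network, even when the message is a single bit. We show that this growth can be avoided. For every $r\ge2$ there is a constant $c(r)$ such that every single-source acyclic network with unit-capacity edges has a code for $M\ge2$ messages, over at most $M^{c(r)}$ symbols, whose minimum distance at each sink is at least the smaller of $r$ and the maximum flow. The code is nonlinear and is designed for the given network, but its alphabet does not depend on the number of sinks, the number of edges or the depth. No scalar linear code has this property. Conversely, an alphabet that corrects $\tau$ errors on all such networks must have at least $M^{2^\tau}$ symbols, however large the maximum flows are. For one error we attain this bound, so the optimal alphabet size is exactly $M^2$. For two or more errors our upper and lower bounds remain far apart.
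\end{abstract}

\begin{IEEEkeywords}
Network error correction, refined Singleton bound, alphabet size, nonlinear network code, repetition code, Byzantine broadcast.
\end{IEEEkeywords}

\section{Introduction}

The repetition code sends one bit over $n$ parallel links with minimum distance $n$, and it needs only two symbols. This paper asks what becomes of that code when the links are replaced by a multicast network \cite{ACLY}. With one sink nothing changes, because the bit can be sent along disjoint paths. With many sinks, the paths of different sinks merge at relay nodes that may be too weakly connected to the source to decode. Such a relay can receive contradictory symbols, and it must describe the contradiction in a way that serves every sink downstream. It is not evident that a description of bounded length exists.

\subsection{Network Error Correction and the Alphabet Size}

Yeung and Cai \cite{YC} extended the classical coding bounds to networks. Zhang \cite{Zhang} and Yang, Yeung and Ngai \cite{YYN} refined the Singleton bound so that it applies to each sink separately: a linear code of dimension $\omega$ has minimum distance at most $\mf(s,t)-\omega+1$ at sink $t$. It is shown in \cite{YYN} that equality can be attained at all sinks at once if the field size satisfies
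\begin{equation}\label{eq:yyn}
q>\sum_{t\in\mathcal T}\binom{|\mathcal E|}{\mf(s,t)-\omega},
\end{equation}
where $\mathcal T$ is the set of sinks and $\mathcal E$ is the set of edges. Matsumoto \cite{Mat} gave another construction. The case $\omega=1$ is the network counterpart of the repetition code.

Later work reduced (\ref{eq:yyn}) without removing its dependence on the network. Guang and Yeung \cite{GY} replaced the binomial coefficient by a smaller count of error patterns, still summed over the sinks. Rank-metric codes \cite{SK} avoid the dependence on $|\mathcal E|$, but they run on top of an error-free multicast code, for which the general field size guarantee grows with $|\mathcal T|$ \cite{Jaggi}. Zhou and Fu \cite{ZF} recently obtained sharper bounds for two special families of networks. If two symbols of information are to be sent, the alphabet must grow with the network even in the absence of errors \cite{LL}. That obstruction does not apply when the number of messages is fixed.

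Nonlinear operations at the relays are known to increase the rate when the capacities are unequal \cite{KHEA}, when nodes are attacked \cite{KTT}, or when the adversary is restricted to part of the network \cite{BKR}. In distributed computing, broadcast over $2\tau+1$ disjoint paths goes back to Dolev \cite{Dolev}. Hitron and Parter \cite{HP} studied it under a bandwidth constraint, in undirected graphs of unknown topology in which all nodes are well connected. The cost of their protocols grows with the diameter. To our knowledge, no previous construction for general acyclic networks corrects errors over an alphabet whose size is independent of the network.

\subsection{Paper Outline}

Let $q^*(M,\tau)$ be the least $q$ such that every acyclic network has a $q$-ary code for $M\ge 2$ messages that corrects $\tau\ge1$ errors at each sink with maximum flow at least $2\tau+1$. The results above do not show that $q^*(2,1)$ is finite. We prove that
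\begin{equation}\label{eq:main}
q^*(M,1)=M^2,\qquad M^{2^\tau}\le q^*(M,\tau)\le M^{c(2\tau+1)} ,
\end{equation}
where $c(\cdot)$ depends on nothing but its argument. Thus four symbols protect a bit against one error in every acyclic network. For each $\tau$, a positive rate $\log M/\log q$ is possible with a fixed alphabet, and this rate is at most $2^{-\tau}$. The upper bound has the refined form of \cite{YYN}: a single code gives each sink the largest distance that its own maximum flow permits, up to a prescribed limit $r$.

Several graph-theoretic ideas are borrowed. The lower bound combines Ramsey's theorem with the binary tree that Baswana, Choudhary and Roditty \cite{BCR} used for fault-tolerant reachability. The single-error code adds a decoding rule to a pair of independent spanning trees \cite{IR,GT}. Lemma~\ref{lem:chain}, on large families of cuts, is related to the anti-isolation lemma of Marx (see \cite{PW}) and to the sequences of cuts used in flow augmentation \cite{KKPW}. We prove the forms that we need.

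Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:bounds} proves the lower bound and rules out scalar linear codes. Section~\ref{sec:first} constructs the optimal single-error code. Section~\ref{sec:second} gives the general construction, which is our main result.

\section{The Alphabet Size Problem}\label{sec:problem}

\subsection{Problem Formulation}

A \emph{network} is a finite directed acyclic multigraph with a source $s$ and a set $\mathcal T$ of sinks. We write $\In(u)$ and $\Out(u)$ for the edges entering and leaving a node $u$, and assume $\In(s)=\emptyset$. The maximum number of edge-disjoint paths from $s$ to $t$ is $\mf(s,t)$.

The message is an element of $[M]=\{1,\dots,M\}$, where $M\ge2$. In a \emph{$q$-ary code}, each edge carries one symbol from an alphabet of size $q$. This symbol is a function of the message if the edge leaves $s$. Otherwise it is a function of the symbols received at the tail of the edge. The functions are arbitrary, may depend on the whole network, and are known to the sinks.

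A \emph{run} consists of a message, a set of faulty edges, and an arbitrary symbol delivered by each faulty edge. Two runs are \emph{confusable at $t$} if their messages differ and $t$ receives the same symbols in both.

\begin{definition}
The \emph{minimum distance} $d_t$ is the least total number of faulty edges in two runs confusable at $t$. A code \emph{corrects $\tau$ errors at $t$} if no two runs, each with at most $\tau$ faulty edges, are confusable at $t$.
\end{definition}

For a linear code, $d_t$ is the minimum distance of \cite{YYN}. For any code, $d_t\ge2\tau+1$ implies that $\tau$ errors are corrected at $t$. Also $d_t\le\mf(s,t)$, since faults on a minimum cut can imitate any message.

\subsection{Reduction to Layered Graphs}\label{sec:layer}

A \emph{layered graph} has a finite vertex set $V=V_0\cup V_1\cup\cdots$, with every arc going from one layer to the next. The vertices of $V_0$ are the \emph{roots}, and every other vertex has a parent. A \emph{root path} is a path starting in $V_0$. Each vertex counts as an ancestor of itself, and $V_{\le\theta}=V_0\cup\dots\cup V_\theta$. For $S\subseteq V$, let
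\[
\Cut(S)=\{x\in V:\text{every root path ending at $x$ meets }S\}.
\]
Then $S\subseteq\Cut(S)$, and $S'\subseteq\Cut(S)$ implies $\Cut(S')\subseteq\Cut(S)$.

In a code on a layered graph, each vertex computes a symbol from its \emph{view}. The view of a root is the message. The view of any other vertex is the list of symbols delivered by its parents. A run now comes with a tuple of faulty vertices, in which repetitions are allowed. A faulty vertex delivers an arbitrary symbol, possibly the correct one. Every other vertex delivers the symbol it computes.

Two runs \emph{collide at $v$} if their messages differ and either $v$ is faulty in one of them or $v$ computes the same symbol in both. If two runs with different messages give $v$ the same view, then $v$ is not a root and the runs collide at every parent of $v$.

Given a network, discard the edges that cannot be reached from $s$. Take the remaining edges as vertices, with an arc from $e$ to $e'$ when the head of $e$ is the tail of $e'$. The roots are the edges of $\Out(s)$. Place each vertex in the layer given by the length of the longest root path to it, and subdivide the arcs that skip layers. A code on this layered graph is a code on the network, since the vertices subdividing an arc into $e'$ can be computed at the tail of $e'$. Runs confusable at $t$ collide at every vertex of $\In(t)$. Moreover, there are $\mf(s,t)$ vertex-disjoint root paths ending in $\In(t)$.

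\subsection{Existing Results}

We use three classical facts.
\begin{enumerate}
\item (Menger's theorem and \cite{Mason}.) The maximum number $\rho(U)$ of vertex-disjoint root paths ending in $U$ equals $\min\{|S|:U\subseteq\Cut(S)\}$, and $\rho$ is the rank function of a matroid on $V$. Its closure operator $\cl$ satisfies $\Cut(U)\subseteq\cl(U)$.
\item (Sunflower lemma \cite{ER}.) Among more than $p!\,(n-1)^p$ distinct sets of size $p$, there are $n$ whose pairwise intersections are all equal.
\item (Ramsey's theorem \cite{GRS}.) Given $p$, $b$ and $n$, if $N$ is large enough then every $b$-coloring of the $p$-subsets of $[N]$ is constant on the $p$-subsets of some $n$-set. For $p=2$ and $b\ge2$, $N=b^{bn}$ suffices.
\end{enumerate}

\section{Lower Bounds on the Alphabet Size}\label{sec:bounds}

\begin{theorem}\label{th:lower}
For all $M\ge2$, $\tau\ge1$ and $n\ge1$, there is a network whose sinks all have maximum flow $n$ and on which every $q$-ary code for $M$ messages that corrects $\tau$ errors at all sinks has $q\ge M^{2^\tau}$.
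\end{theorem}
\begin{IEEEproof}
Fix a large $N$. For each $S\subseteq[N]$ of size $2^j$, where $0\le j\le\tau$, create an edge $e_S$ with its own head. If $j=0$, its tail is $s$. Otherwise its tail is a new node with two incoming edges, from the heads of $e_{S'}$ and $e_{S''}$, where $S'$ and $S''$ are the lower and upper halves of $S$. Thus each set of size $2^\tau$ is the top of a complete binary tree of depth $\tau$. For any $n$ such sets, attach a sink by one edge to the head of each $e_S$, provided that this sink has maximum flow $n$.

We place faults only on the edges $e_S$. The symbol entering $e_S$ is then a function of the message if $|S|=1$, and otherwise a function of the symbols delivered by $e_{S'}$ and $e_{S''}$. Color each set of size $2^\tau$ by the list of these functions over its tree. If $q<M^{2^\tau}$, the number of colors is bounded independently of $N$. So for large $N$ there is a set $H$ of size $2^\tau+n-1$ whose $2^\tau$-subsets all have the same list. For $z\in[M]^{2^\tau}$, let $\Phi(z)$ be the value at the top of this common tree when the $i$th leaf function is applied to $z_i$ for every $i$.

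Fix $i\in[2^\tau]$. Consider the $n$ sets formed by the first $i-1$ elements of $H$, the last $2^\tau-i$ elements, and one of the $n$ remaining elements. In their trees, the paths from the $i$th leaf to the top are edge-disjoint, so these sets have a sink $t_i$. The $\tau$ edges $e_S$ that are siblings of edges on this path are the same in all $n$ trees. Send the message $z_i$, and let each of these $\tau$ edges deliver the value that it has in the evaluation of $\Phi(z)$. Then all $n$ top edges deliver $\Phi(z)$.

Hence, if $\Phi(z)=\Phi(z')$ and $z_i\ne z_i'$, two runs with $\tau$ faults each are confusable at $t_i$. So $\Phi$ is injective, which contradicts $q<M^{2^\tau}$.
\end{IEEEproof}

A \emph{scalar linear code}, as in \cite{YYN}, has a finite field as its alphabet, linear functions at all nodes other than $s$, and an arbitrary codebook.

\begin{theorem}\label{th:linear}
For every finite field and every $n\ge1$, there is a network whose sinks all have maximum flow $n$ and on which every scalar linear code over that field with at least two codewords has $d_t\le1$ at some sink.
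\end{theorem}
\begin{IEEEproof}
Use the network above with $\tau=1$ and $N$ large in terms of $n$ and the field size. Keep two codewords and choose $H$ as before. The top symbol is $\alpha x_1+\beta x_2$, where $x_1$ and $x_2$ are the leaf symbols. If $\alpha\ne0$, a fault on the first leaf, which the trees of $t_2$ share, can produce any top symbol. If $\alpha=0$, a fault on the second leaf, which the trees of $t_1$ share, imitates the other codeword.
\end{IEEEproof}

\section{Tightness for One Error and the First Construction}\label{sec:first}

\begin{theorem}\label{th:one}
Every network has a code for $M$ messages over $M^2$ symbols that corrects one error at every sink with maximum flow at least $3$. Hence $q^*(M,1)=M^2$.
\end{theorem}
\begin{IEEEproof}
Work in the layered graph, and assign real labels $\xi(v)$ layer by layer. The roots receive distinct labels. If all parents of $v$ have the same label, then $v$ inherits it and is called a \emph{copy vertex}; let $a(v)=b(v)$ be any parent. Otherwise let $a(v)$ and $b(v)$ be parents with the smallest and largest label, and give $v$ an unused label strictly between these two. We have
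\begin{equation}\label{eq:parallel}
\rho(\{u,w\})=1\iff\xi(u)=\xi(w).
\end{equation}
Indeed, every root path to a vertex passes through the first vertex that received its label. Conversely, if $\xi(u)<\xi(w)$, then following $a(\cdot)$ from $u$ and $b(\cdot)$ from $w$ gives two disjoint root paths.

The alphabet is $[M]^2$. A root computes $(\mu,\mu)$ from the message $\mu$. A copy vertex repeats the symbol of $a(v)$. Any other vertex checks which messages are consistent with its view and at most one fault. If there is exactly one, say $\mu$, the vertex \emph{decodes} and computes $(\mu,\mu)$. Otherwise it takes its first coordinate from $a(v)$ and its second coordinate from $b(v)$.

We may assume that each run has exactly one faulty vertex $f$. By induction over the layers, the first coordinate delivered by $v$ differs from the message only if $\xi(f)\le\xi(v)$, and the second only if $\xi(f)\ge\xi(v)$.

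We claim that if runs with faulty vertices $f$ and $f'$ collide at $v$, then $v\in\cl\{f,f'\}$. Use induction over the layers. By (\ref{eq:parallel}) we may assume that $\xi(v)\notin\{\xi(f),\xi(f')\}$. Then $v$ delivers the same symbol in both runs, and in each run at most one coordinate is wrong. So the two coordinates are the two different messages, and $\xi(f)$ and $\xi(f')$ lie on opposite sides of $\xi(v)$. In particular, $v$ is not a root and $\rho(\{f,f'\})=2$.

If $v$ is a copy vertex, the runs collide at $a(v)$, and the claim follows from (\ref{eq:parallel}). Otherwise the set $U$ of parents has $\rho(U)\ge2$, and $v$ decodes in neither run. The first run therefore shares its view at $v$ with a run that has another message and some faulty vertex $g$. By induction $U\subseteq\cl\{f,g\}$, so $\cl(U)$ has rank $2$ and contains $f$. Likewise it contains $f'$. Thus $\cl\{f,f'\}=\cl(U)$, which contains $v$. This proves the claim.

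If two such runs are confusable at $t$, the claim gives $\In(t)\subseteq\cl\{f,f'\}$, and so $\mf(s,t)\le2$. Optimality follows from Theorem~\ref{th:lower}.
\end{IEEEproof}

\section{The Second Construction}\label{sec:second}

\begin{theorem}\label{th:main}
For every $r\ge2$ there is a constant $c(r)$ such that, for every $M\ge2$, every network has a code for $M$ messages over at most $M^{c(r)}$ symbols with
\[
d_t\ge\min\{\mf(s,t),\,r\}\qquad\text{for all }t\in\mathcal T.
\]
One can take $\log\log\log c(r)=O(r^2)$.
\end{theorem}

Taking $r=2\tau+1$ completes the proof of (\ref{eq:main}). Throughout this section, $k=r-1$ and the layered graph is fixed.

\subsection{Outline of the Construction}

Suppose that each vertex forwarded all explanations of its view, that is, all consistent pairs of a message and a small fault tuple. Then two runs with few faults could collide at $v$ only if their faults together separated $v$ from the roots. But naming the faults takes an unbounded number of symbols.

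We therefore replace separation by a weaker relation, called \emph{blocking}, with three properties. First, a tuple that blocks all parents of $v$ blocks $v$. Second, if $m$ faults block a set, then some $m$ or fewer vertices really separate it from the roots. Third, whether a tuple blocks $v$ depends only on the colors of its entries, in a coloring with a bounded number of colors. A vertex then needs to report only the colors of its explanations.

To define blocking, we move the faults upstream to a canonical cut. Faults that have the same relevant ancestors are pooled, and together they pay for a cut of their own size. The third property holds because the canonical cuts are chosen as early as possible, so they cannot form a long chain.

\subsection{Sweeps and Canonical Cuts}

Let $F=(f_1,\dots,f_m)$ be a tuple of vertices, and let sets $X_i\ni f_i$, called \emph{zones}, be given. A \emph{sweep} marks vertices as \emph{exposed} or \emph{dead}, possibly both, by processing the layers $\theta=0,1,\dots$ as follows.
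\begin{enumerate}
\item A vertex of $V_\theta$ is exposed if it is a root or has a parent that is not dead. Let $T_\theta(x)$ be the set of exposed ancestors of $x$ in $V_{\le\theta}$, and let $D_{<\theta}$ be the set of dead vertices in earlier layers.
\item For each index $i$, put $Y=T_\theta(f_i)\cap V_\theta$. The index $i$ \emph{fires} $Y$ if $Y\neq\emptyset$ and some $C\subseteq X_i\cap V_{\le\theta}$ satisfies
\begin{equation}\label{eq:fire}
|C|\le|\{j:T_\theta(f_j)=T_\theta(f_i)\}|,\qquad Y\subseteq\Cut(C\cup D_{<\theta}).
\end{equation}
\item A vertex of $V_\theta$ is dead if it is not exposed or lies in a fired set.
\end{enumerate}
Let $D$ be the set of all dead vertices. The \emph{trace} $T(x)$ is the set of all exposed ancestors of $x$.

\begin{lemma}\label{lem:basic}
Every sweep has the following properties.
\begin{enumerate}
\item[(a)] Every exposed vertex ends a root path on which no earlier vertex is dead. Hence $\Cut(D)=D$. The first dead vertex on a root path is exposed and lies in a fired set.
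\item[(b)] If all ancestors of $x$ in $V_\theta$ are dead, then $T(x)=T_\theta(x)$.
\item[(c)] Every $x$ with $T(x)=T(f_i)$ is dead.
\item[(d)] If $S\subseteq D$ and $x\in\Cut(S)$, then $T(x)$ is the union of the traces of the ancestors of $x$ in $S$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Parts (a) and (b) follow from steps 1 and 3 by induction over the layers.

For (c), first note that $f_i$ is dead: if it is exposed, then $i$ fires $\{f_i\}$ with $C=\{f_i\}$. If $x$ were not dead, it would be exposed, and so $x\in T(x)=T(f_i)$. The first dead vertex on a path from $x$ to $f_i$ would then be exposed. It would lie in $T(f_i)$ but not in $T(x)$, a contradiction.

For (d), let $y\in T(x)$, and extend to $x$ the root path to $y$ given by (a). This path meets $S$, and it cannot do so before $y$.
\end{IEEEproof}

We iterate the sweep. Put $X_i^0=V$. Sweep $l\ge1$ uses the zones $X_i^{l-1}$. It produces a dead set $D^l$, traces $T^l$, and new zones
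\[
X_i^l=\{x:T^l(x)=T^l(f_i)\}\subseteq D^l .
\]
We call $l$ the \emph{level}, and write $D^l(F)$ and $X^l_i(F)$ when the tuple must be shown. The entries of a subtuple keep their indices.

\begin{lemma}\label{lem:mono}
\begin{enumerate}
\item[(a)] Let $F'$ be a subtuple of $F$, possibly $F$ itself, and let $l'\ge l\ge1$. Then $D^{l'}(F')\subseteq D^l(F)$. Vertices with equal traces in sweep $l'$ of $F'$ have equal traces in sweep $l$ of $F$.
\item[(b)] If $\tilde f_i\in X_i^l(F)$ for all $i$, then the first $l$ sweeps of $(\tilde f_1,\dots,\tilde f_m)$ and of $F$ have the same exposed vertices, dead vertices and zones.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Call sweep $l'$ of $F'$ the first sweep and sweep $l$ of $F$ the second. By induction on $l$, each zone used in the first is contained in the corresponding zone used in the second. Suppose that the inclusion of dead sets holds before layer $\theta$. Then every vertex of $V_{\le\theta}$ exposed in the second sweep is exposed in the first. So equality of the sets $T_\theta$ in the first sweep implies equality in the second. Suppose that $i$ fires $Y$ at layer $\theta$ in the first sweep. If any vertices of $Y$ are exposed in the second, then $i$ fires them there, using the same $C$. The inclusion therefore holds in layer $\theta$, and both assertions follow.

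(b) By (a), $\tilde f_i$ and $f_i$ have equal traces in each of the first $l$ sweeps of $F$. Step 2 depends on the entries only through the sets $T_\theta(f_i)$. The assertion follows by induction over the sweeps and layers.
\end{IEEEproof}

Number the vertices layer by layer, and order the subsets of $V$ by $\sum_{x\in C}2^{\nu(x)}$, where $\nu(x)$ is the number of $x$. A set that precedes a subset of $V_{\le\theta}$ is itself contained in $V_{\le\theta}$.

Fix a level $l$. Write $j\sim i$ if $T^l(f_j)=T^l(f_i)$, and $j\prec i$ if $T^l(f_j)\subsetneq T^l(f_i)$. We define sets $C_i$ by recursion along $\prec$. Put $P_i=\bigcup_{j\prec i}C_j$. A \emph{candidate} for $i$ is a set $C$ with
\[
C\subseteq X_i^l,\qquad |C|\le|\{j:j\sim i\}|,\qquad f_i\in\Cut(C\cup P_i).
\]
The set $\{f_i\}$ is a candidate. Let $C_i$ be the least candidate. Note that $j\prec i$ implies $C_j\cup P_j\subseteq P_i$, and that $j\sim i$ implies $P_j=P_i$.

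\begin{definition}
The level $l$ is \emph{stable} for $F$ if $C_i=C_j$ whenever $i\sim j$. In that case $Z=Z^l(F)=\bigcup_iC_i$ is the \emph{canonical cut} of $F$ at level $l$.
\end{definition}

At a stable level, $|Z|\le m$ and every $f_i$ lies in $\Cut(Z)$. Since traces increase along paths,
\begin{equation}\label{eq:anc}
\text{a vertex of $Z$ that is an ancestor of a vertex of $X_i^l$ lies in }C_i\cup P_i.
\end{equation}

\begin{lemma}\label{lem:fire}
Suppose that whenever $i\sim j$ at level $l$, either $C_i=C_j$ or $T^{l+1}(f_i)=T^{l+1}(f_j)$. If $i$ fires $Y$ at layer $\theta$ of sweep $l+1$, then
\[
Y\subseteq X_i^l,\qquad C_i\subseteq V_{\le\theta},\qquad Y\subseteq\Cut(C_i\cup P_i).
\]
\end{lemma}
\begin{IEEEproof}
Use induction on $\theta$. ``Dead'' refers to sweep $l+1$. Let $C\subseteq X_i^l\cap V_{\le\theta}$ satisfy (\ref{eq:fire}). By Lemma~\ref{lem:basic}(a), each $y\in Y$ has an ancestor in $C$. As $y$ is itself an ancestor of $f_i$, we get $T^l(y)=T^l(f_i)$. This is the first inclusion.

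For the second, suppose first that some $j\sim i$ fired at an earlier layer. By Lemma~\ref{lem:basic}(b), $T^{l+1}(f_j)$ does not meet $V_\theta$, so it differs from $T^{l+1}(f_i)$. Hence $C_i=C_j\subseteq V_{\le\theta}$.

Suppose next that no such $j$ exists. We show that $C$ is a candidate for $i$, which gives $C_i\subseteq V_{\le\theta}$. Every $j$ counted in (\ref{eq:fire}) has $T^{l+1}(f_j)=T^{l+1}(f_i)$ by Lemma~\ref{lem:basic}(b), and so $j\sim i$ by Lemma~\ref{lem:mono}(a). Thus $C$ is small enough. Now take a root path to $f_i$. Its first dead vertex $w$ lies in $V_{\le\theta}$. If $w\in V_\theta$, then $w\in Y$ and the path meets $C$. Otherwise $w$ was fired earlier by some $j$. By induction $w\in X_j^l$, so $T^l(f_j)\subseteq T^l(f_i)$ and hence $j\prec i$. Again by induction, the path meets $C_j\cup P_j\subseteq P_i$. So $C$ is a candidate.

For the third inclusion, extend a root path to $y\in Y$ until it reaches $f_i$. The extended path meets $C_i\cup P_i$. A vertex after $y$ is not in $C_i$, because it lies beyond layer $\theta$. It is not in $P_i$, because its trace at level $l$ contains $T^l(f_i)$. So the original path meets $C_i\cup P_i$.
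\end{IEEEproof}

\begin{lemma}\label{lem:stable}
If $l$ is stable, then $D^{l+1}\subseteq\Cut(Z^l)\subseteq D^l$. Among any $m$ consecutive levels, at least one is stable.
\end{lemma}
\begin{IEEEproof}
Every root path to a vertex of $D^{l+1}$ meets a set fired in sweep $l+1$, so the first inclusion follows from Lemma~\ref{lem:fire}. The second holds because $Z^l\subseteq D^l=\Cut(D^l)$.

By Lemma~\ref{lem:mono}(a), the partition of the indices by $\sim$ can only become finer as the level increases. So among $m$ consecutive levels there is an $l$ whose partition equals that of $l+1$. Lemma~\ref{lem:fire} applies to this $l$. Let $i\sim j$, and take a root path to $f_j$. Its first dead vertex in sweep $l+1$ is fired by some $h$ and lies in $X_h^l$. Hence $h\prec j$ or $h\sim j$. If $h\prec j$, the path meets $P_j$. If $h\sim j$, then $h$ and $i$ have the same zone and the same trace in sweep $l+1$, so they fire the same set. The path then meets $C_i\cup P_i=C_i\cup P_j$. Thus $C_i$ is a candidate for $j$. By symmetry, $C_i=C_j$.
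\end{IEEEproof}

\subsection{The Code}

For $1\le m\le k$, call a level $l$ \emph{admissible} for tuples of length $m$ if
\[
(k-m)k<l\le(k-m+1)k .
\]
Admissible levels are at most $k^2$, and shorter tuples have higher admissible levels. By Lemma~\ref{lem:stable}, each tuple of length $m$ has a level that is both admissible and stable. Call a vertex \emph{interior} to a set $Z$ if it is not a root and all its parents lie in $\Cut(Z)$.

\begin{definition}\label{def:block}
A \emph{witness} for a nonempty set $U\subseteq V$ is a tuple $F$ with an admissible stable level $l$ such that, for $Z=Z^l(F)$,
\begin{enumerate}
\item $U\subseteq\Cut(Z)$, and
\item every entry of $F$ starts a path to $U$, possibly of length zero, whose other vertices are interior to $Z$.
\end{enumerate}
A tuple \emph{blocks} $U$ if one of its subtuples, with some level, is a witness for $U$. We identify a vertex $v$ with the set $\{v\}$.
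\end{definition}

\begin{lemma}\label{lem:block}
Let $F$ have length at most $k$.
\begin{enumerate}
\item[(a)] $F$ blocks each of its entries.
\item[(b)] If $F$ blocks each vertex of a nonempty set $U$, then it blocks $U$.
\item[(c)] If $v$ is not a root and $F$ blocks each parent of $v$, then it blocks $v$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For (a), use a subtuple of length one.

For (b), choose for each $u\in U$ a witness $(F_u,l_u)$, where $F_u$ is a subtuple of $F$, and let $Z_u$ be its canonical cut. Let $F'$ be the subtuple formed by all indices occurring in some $F_u$. Let $l$ be its least admissible stable level, and put $Z=Z^l(F')$. Either $(F_u,l_u)=(F',l)$ or $l_u\ge l+1$. In the latter case, Lemmas~\ref{lem:stable} and~\ref{lem:mono}(a) give
\[
\Cut(Z_u)\subseteq D^{l_u}(F_u)\subseteq D^{l+1}(F')\subseteq\Cut(Z).
\]
So $\Cut(Z_u)\subseteq\Cut(Z)$ in both cases, and $(F',l)$ is a witness for $U$.

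For (c), apply (b) to the set of parents. Then $v$ is interior to $Z$, and the paths extend to $v$.
\end{IEEEproof}

The next lemma is proved in Section~\ref{sec:proof}.

\begin{lemma}\label{lem:color}
There is a number $\kappa$, depending only on $k$ and satisfying $\log\log\log\kappa=O(k^2)$, with the following property. For every vertex $v$ of every layered graph there is a coloring $\gamma_v:V\to[\kappa]$ such that, for $m\le k$, whether $(f_1,\dots,f_m)$ blocks $v$ depends only on the word $\gamma_v(f_1)\cdots\gamma_v(f_m)$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Define the code layer by layer. Let $y$ be a view of $v$, and let $\sigma$ be a word of length at most $k$ over $[\kappa]$. Consider the runs that give $v$ the view $y$ and whose fault tuple has the word $\sigma$ under $\gamma_v$. Let $\mathcal M(y,\sigma)$ be the set of their messages. It depends only on the code in the earlier layers.

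The symbol computed by $v$ has one component for each $\sigma$. The component is the unique element of $\mathcal M(y,\sigma)$ if there is exactly one, and otherwise is ``none'' or ``several''. The alphabet has size at most $(M+2)^{(\kappa+1)^k}\le M^{c(r)}$, where $c(r)=2(\kappa+1)^k$.

We claim that if two runs collide at $v$ and their fault tuples $F$ and $F'$ have total length at most $k$, then the concatenation $FF'$ blocks $v$. Use induction over the layers. By Lemma~\ref{lem:block}(a), we may assume that $v$ is faulty in neither run and so computes the same symbol in both. Let $\mu\ne\mu'$ be the messages, $y$ the view in the first run, and $\sigma'$ the word of $F'$. In the second run the component $\sigma'$ is $\mu'$ or ``several''. The same then holds in the first run, so $\mathcal M(y,\sigma')$ contains a message other than $\mu$.

Thus there is a third run that has a message other than $\mu$, gives $v$ the view $y$, and has a fault tuple $F''$ with the word $\sigma'$. It follows that $v$ is not a root, and that the first and third runs collide at every parent of $v$. By induction and Lemma~\ref{lem:block}(c), $FF''$ blocks $v$. By Lemma~\ref{lem:color}, so does $FF'$. This proves the claim.

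Finally, let $\mf(s,t)\ge1$, and let two runs with $m\le k$ faults in total be confusable at $t$. By the claim and Lemma~\ref{lem:block}(b), their faults block $\In(t)$. So $\In(t)\subseteq\Cut(Z)$ for a set $Z$ with $|Z|\le m$, and therefore $\mf(s,t)\le m$.
\end{IEEEproof}

\textbf{Remark:} The proof does not use the assumption that a faulty vertex delivers the same symbol to all its children. It therefore also covers Byzantine nodes. Take the nodes reachable from $s$, other than $s$, as the vertices. Make the out-neighbors of $s$ roots by ignoring their other inputs, and subdivide arcs as before. If the source is correct and at most $\tau$ nodes are faulty, then an alphabet of $M^{c(2\tau+1)}$ symbols lets every correct node with $2\tau+1$ internally disjoint paths from $s$ recover the message.

\subsection{An Example}

Let $k=2$. Consider a long sequence of layers with two vertices each, in which every vertex is a parent of both vertices of the next layer. Let $v$ be a common child of the last two vertices. Two vertices other than $v$ separate $v$ from the roots only if they form a layer. A coloring that recognized separation would thus need a number of colors that grows with the depth.

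Now take $f_1$ and $f_2$ in layers $2$ or later. In the first sweep both indices fire $V_0$, using $C=V_0$. The new zones are $V\setminus V_0$, and $C_1=C_2=V_1$. Level $1$ is admissible and stable, and $(f_1,f_2)$ blocks $v$. This holds even if $f_1=f_2$. All these pairs are charged to the single cut $V_1$, so there is no need to tell them apart.

\subsection{Proof of Lemma~\ref{lem:color}}\label{sec:proof}

Call $Z$ a \emph{minimal cut} of $v$ if $v\in\Cut(Z)$ and each $z\in Z$ lies on a root path to $v$ that meets $Z$ only at $z$. We first show that a large family of small minimal cuts yields a long chain.

\begin{lemma}\label{lem:chain}
Let $L=2k^2+2$. There is a number $R=2^{2^{O(k^2)}}$ with the following property. Given $R$ distinct minimal cuts of $v$, each of size at most $k$, there are a set $K$ and nonempty sets $J_1,\dots,J_L$ of equal size such that
\begin{enumerate}
\item[(a)] $K\cup J_L$ is contained in one of the given cuts;
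\item[(b)] in the sequence $K,J_1,\dots,J_L$, every vertex of each set is a proper ancestor of every vertex of each later set;
\item[(c)] $J_{n'}\subseteq\Cut(J_n\cup K)$ whenever $n<n'$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By the sunflower lemma, pass to cuts $Z_n=K_0\cup\{z_1^n,\dots,z_p^n\}$, where $p\ge1$ and the vertices $z_a^n$ are distinct and lie outside $K_0$. Choose a path $\pi_a^n$ from $z_a^n$ to $v$ that meets $Z_n$ only at its start. It lies in $\Cut(Z_n)$, since otherwise some root path to $v$ would avoid $Z_n$.

Pass to a subsequence on which the ancestors of $z_a^n$ in $K_0$ do not depend on $n$. By Ramsey's theorem with $2^{6k^2}$ colors, pass further to $(L+1)k$ cuts such that, for $n\ne n'$, the truth of each of the statements
\[
z_a^n\text{ is an ancestor of }z_b^{n'},\qquad z_a^n\in\Cut(Z_{n'}),\qquad z_a^n\in\pi_b^{n'}
\]
depends only on $a$, $b$ and whether $n<n'$. These steps require $2^{2^{O(k^2)}}$ cuts at the outset.

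We claim that for each $a$, the vertex $z_a^n$ lies in $\Cut(Z_{n'})$ either for all $n'<n$ or for all $n'>n$. If not, then $z_a^2\notin\Cut(Z_n)$ for all $n\ne2$, and so $\pi_a^2$ meets each such $Z_n$. Let $x$ be its first vertex in any of them. Since $\pi_a^2$ avoids $K_0$, we have $x=z_b^n$ for some $b$ and some $n\neq2$. Put $h=3$ if $n=1$, and $h=1$ otherwise. Then $h$ and $2$ lie on the same side of $n$, so $x\in\pi_a^h\subseteq\Cut(Z_h)$. But $z_a^2\notin\Cut(Z_h)$, and the part of $\pi_a^2$ from $z_a^2$ to $x$ avoids $Z_h$. This contradiction proves the claim.

Form a digraph on $[p]$, with loops allowed. Draw a \emph{forward} arc from $a$ to $b$ if $z_a^n$ is an ancestor of $z_b^{n'}$ for $n<n'$, and a \emph{backward} arc if this holds for $n>n'$. Some root path to $z_b^{n'}$ avoids $K_0$. So if $z_b^{n'}\in\Cut(Z_n)$, then an arc enters $b$, forward if $n<n'$ and backward if $n>n'$. By the claim, every $b$ is entered by an arc.

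Choose a strongly connected component $J$ that no arc enters from outside. Its arcs are all of one kind. Otherwise there is a closed walk of length at most $2p$ that uses both kinds. We can then assign indices to the positions of this walk so that they increase along its forward arcs and decrease along its backward arcs. This makes a vertex a proper ancestor of itself, which is impossible. Reversing the sequence if necessary, assume that all arcs of $J$ are forward.

Put $J_n=\{z_a^n:a\in J\}$, and let $K$ be the set of vertices of $K_0$ that are ancestors of some vertex of $J_n$. This set does not depend on $n$. No backward arc enters a member of $J$, so the claim gives $J_{n'}\subseteq\Cut(Z_n)$ for $n<n'$. All ancestors of $J_{n'}$ in $Z_n$ lie in $J_n\cup K$, which gives (c). Any $a,b\in J$ are joined by a walk of length between $1$ and $p$. Hence $z_a^n$ is a proper ancestor of $z_b^{n'}$ when $n'\ge n+p$. Keeping only the indices $2p,3p,\dots,(L+1)p$ gives (b), and (a) is clear.
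\end{IEEEproof}

\begin{lemma}\label{lem:few}
The witnesses for a vertex $v$ have fewer than $R$ distinct canonical cuts.
\end{lemma}
\begin{IEEEproof}
We first show that the canonical cut $Z$ of a witness is a minimal cut of $v$. Let $z\in C_i$. Since $C_i\setminus\{z\}$ is not a candidate, some root path to $f_i$ meets $C_i\cup P_i$ only at $z$. By (\ref{eq:anc}), it meets $Z$ only at $z$. In particular, no vertex of $Z$ is interior to $Z$. So by condition 2 of Definition~\ref{def:block}, the path extends to $v$ without meeting $Z$ again.

Suppose that there are $R$ distinct canonical cuts, and apply Lemma~\ref{lem:chain}. Let $(F,l)$ be a witness whose canonical cut $Z$ contains $K\cup J_L$. All sweeps below are those of $F$. Let $\theta_n$ be the last layer meeting $J_n$, and put
\[
I=\{i:C_i\cap J_L\ne\emptyset\}.
\]
By stability, $I$ is a union of classes of $\sim$, and so $|I|\ge|J_L|$. Also $K\subseteq Z\subseteq D^h$ for $1\le h\le l$.

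For $1\le h\le l$ and $n\le L-2$, we have
\begin{equation}\label{eq:same}
T^h_{\theta_n}(x)\text{ is the same set for all }x\in J_{n+2}\cup\dots\cup J_L .
\end{equation}
To see this, let $y\in T^h_{\theta_n}(x)$, and extend to $x$ the root path to $y$ given by Lemma~\ref{lem:basic}(a). The path meets $J_{n+1}\cup K$. It cannot do so before $y$, because $K$ is dead and $J_{n+1}$ lies beyond layer $\theta_n$. Conversely, all vertices of $J_{n+1}\cup K$ are ancestors of $x$. Thus $T^h_{\theta_n}(x)$ is the set of exposed ancestors of $J_{n+1}\cup K$ in $V_{\le\theta_n}$, which proves (\ref{eq:same}).

Next we prove, by induction on $h=0,\dots,l$, that
\begin{equation}\label{eq:zone}
J_n\subseteq X_i^h\qquad\text{for all }i\in I\text{ and }2h+1\le n\le L .
\end{equation}
The case $h=0$ is trivial. For $h\ge1$, put $n=2h-1$ and $\theta=\theta_n$. Note that $n\le L-2$, since $l\le k^2$. For $i\in I$, the entry $f_i$ has the same trace as a vertex of $J_L$ at level $l$, and hence at level $h$. So $T_\theta^h(f_i)$ is the common set in (\ref{eq:same}) for every $i\in I$. Let $Y$ be the part of this set in $V_\theta$.

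Each vertex of $Y$ is an ancestor of $J_L$. Since $J_L\subseteq\Cut(J_n\cup K)$ and $J_n\cup K\subseteq V_{\le\theta}$, we get $Y\subseteq\Cut(J_n\cup K)$. The vertices of $K$ are dead and lie before layer $\theta$. Moreover $|J_n|\le|I|$, and $J_n\subseteq X_i^{h-1}$ by induction. So either $Y$ is empty, or the indices of $I$ fire it in sweep $h$ with $C=J_n$. In both cases all of $Y$ is dead. By Lemma~\ref{lem:basic}(b), the common set in (\ref{eq:same}) is then the whole trace at level $h$, both for the entries $f_i$ with $i\in I$ and for the vertices of $J_{n+2},\dots,J_L$. This proves (\ref{eq:zone}).

Since $L-1\ge2l+1$, we have $J_{L-1}\subseteq X_i^l$ for all $i\in I$. Hence $I$ is a single class, and $J_L\subseteq C_i$ for $i\in I$. By (\ref{eq:anc}), $K\subseteq(C_i\setminus J_L)\cup P_i$. Put $C=(C_i\setminus J_L)\cup J_{L-1}$. Then
\[
J_L\subseteq\Cut(J_{L-1}\cup K)\subseteq\Cut(C\cup P_i),
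\]
and so $f_i\in\Cut(C\cup P_i)$. Also $C\subseteq X_i^l$ and $|C|\le|C_i|$. Thus $C$ is a candidate for $i$. It precedes $C_i$, because all of $J_{L-1}$ lies in earlier layers than $J_L$. This contradicts the choice of $C_i$.
\end{IEEEproof}

We can now define the coloring. The \emph{signature} of a witness $(F,l)$ for $v$ consists of $l$, the canonical cut $Z$, and, for each index $i$, the set $C_i$ and the set $B_i$ of ancestors of $f_i$ in $Z$. The level determines the length of $F$. By Lemma~\ref{lem:few}, there are at most $k^2R\,4^{k^2}$ signatures.

Witnesses with the same signature have the same first $l$ sweeps. Indeed, by Lemma~\ref{lem:basic}(d), in each of these sweeps
\[
T_\theta(f_i)=\bigcup_{z\in B_i}T_\theta(z).
\]
So by induction over the sweeps and layers, the exposed vertices, dead vertices and zones coincide.

Fix a signature, and form a tuple $\tilde F$ by taking each $\tilde f_i$ to be the $i$th entry of some witness with this signature. Different entries may come from different witnesses. Each $\tilde f_i$ lies in the common zone $X_i^l$. By Lemma~\ref{lem:mono}(b), $\tilde F$ has the same first $l$ sweeps, and hence the same relations $\sim$ and $\prec$. By induction along $\prec$, the candidates for $i$ in $\tilde F$ are the same as in the witness that supplied $\tilde f_i$. So $\tilde F$ has the same sets $C_i$, the level $l$ is stable for it, and its canonical cut is $Z$. Each entry keeps its path to $v$. Therefore $(\tilde F,l)$ is a witness for $v$.

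Let $\gamma_v(x)$ be the set of pairs $(\Sigma,i)$ such that $x$ is the $i$th entry of a witness for $v$ with signature $\Sigma$. We have just shown that replacing the entries of a witness by vertices of the same colors gives a witness. Hence blocking depends only on the colors. The number of colors is at most $\kappa=2^{k^3R\,4^{k^2}}$. This proves Lemma~\ref{lem:color}, and with it Theorem~\ref{th:main}.

\section{Concluding Remarks}

For a fixed number of messages and a fixed limit on the distance, every sink of an acyclic network can be given the distance allowed by its maximum flow, over an alphabet that does not depend on the network. This fails for scalar linear codes. The price is a loss of rate: the best rate that a fixed alphabet can guarantee is exactly $1/2$ for one error, and it is positive but at most $2^{-\tau}$ for $\tau$ errors.

We have not determined $q^*(M,\tau)$ for $\tau\ge2$. The exponent $c(2\tau+1)$ is very large, and we do not know whether the exponent $2^\tau$ of Theorem~\ref{th:lower} can be attained. Theorem~\ref{th:linear} does not cover vector linear codes, so it is also open whether linear codes with packets of bounded length can achieve Theorem~\ref{th:main}. Finally, both constructions require an acyclic network whose topology is known to the designer.

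\end{document}
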